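\documentclass{amsproc}
\usepackage{fullpage,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Name}{\text{\sf Datalog}^\circ}
\newcommand{\trop}{\text{\sf Trop}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\ind}{ind}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title[Fast or Never]{Fast or Never: Iterative Evaluation of Datalogo Programs over Naturally Ordered Commutative Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$\Name$ interprets recursive rules over a commutative semiring and evaluates them by iterating from zero. For $p$-stable semirings, Im, Moseley, Ngo and Pruhs proved that polynomially many iterations suffice, and Frisk et al.\ lowered the bound to $(2p+2)n$, where $n$ is the number of output atoms. We replace stability by the weaker assumption that the semiring is naturally ordered. Each element $F$ has an \emph{index}, possibly infinite, which measures how late a shifted geometric series can settle at $F$. We prove that if the value of an atom is eventually $F$, and $F$ has finite index $p$, then this value is reached within
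\[
\min\bigl\{2p+1,\ p+2\sqrt{p+2}+4\bigr\}\cdot n
\]
iterations, even if other atoms diverge. For every naturally ordered commutative semiring and every nonzero $F$ of index $p$, some program needs more than $(p+1)(n-1)$ iterations. In a $p$-stable semiring every index is at most $p$, so the earlier bounds follow as a special case.
\end{abstract}

\maketitle

\section{Introduction}

The language $\Name$ of Abo Khamis et al.~\cite{KNPSW} combines recursion with aggregation by reading the disjunctions and conjunctions of Datalog as the sums and products of a commutative semiring. The standard evaluation method starts every derived atom at $0$ and applies the rules in rounds. The values may keep changing forever, and when they do stop, one wants to know how many rounds this takes.

The known general answers assume that the semiring is \emph{$p$-stable}. This means that $u^{(p)}=u^{(p+1)}$ for every element $u$, where $u^{(k)}=1+u+\dots+u^k$. Let $n$ be the number of derived ground atoms that are ever nonzero. Under this assumption every program converges, within a number of steps exponential in $n$~\cite{KNPSW}. The main theorem of Im, Moseley, Ngo and Pruhs~\cite{IMNP} gives the polynomial bound $O(\sigma pn^2(n^2\lg\lambda+\lg\sigma))$, where $\sigma$ counts the semiring elements in the input and $\lambda$ bounds the length of a product. The best bound in the literature is $(2p+2)n$, due to Frisk et al.~\cite{Frisk}.

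Stability is a demand on the whole semiring, and this limits these theorems in two ways. They do not cover semirings in which some programs converge and others do not, such as $k$ shortest paths with weights of both signs. Bounds for non-stable semirings are posed as an open direction in~\cite{IMNP}. They also charge every atom for the slowest element of the semiring, even when the value of that atom is very simple.

\smallskip\textbf{Our Contributions.}
We remove both limitations. We assume only that the commutative semiring is \emph{naturally ordered}, meaning that the relation ``$a+c=b$ for some $c$'' is antisymmetric. This class contains all $p$-stable and all idempotent semirings, as well as $\N$, $\R_{\ge0}$ and the provenance polynomials. The role of $p$ is taken by a parameter of a single element.

\begin{defn}\label{def:index}
The \emph{index} $\ind(F)$ of $F\in S$ is the least $p\in\N$ such that, for all $c,a,u\in S$,
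\begin{equation}\label{eq:index}
c+a\,u^{(k)}=F\ \text{ for all large }k\qquad\Longrightarrow\qquad c+a\,u^{(p)}=F .
\end{equation}
If there is no such $p$, then $\ind(F)=\infty$.
\end{defn}

The definition puts no condition on series that diverge or that settle at another value.

\begin{thm}\label{thm:main}
Let $S$ be a naturally ordered commutative semiring. Consider a $\Name$ program and an input database over $S$, and let $n$ be the number of ground IDB atoms that are nonzero in some iteration. Suppose that the value of a ground atom is eventually equal to $F$, and let $p\ge\ind(F)$ be an integer. Then this atom has reached the value $F$ after at most
\[
\min\bigl\{2p+1,\ p+2\sqrt{p+2}+4\bigr\}\cdot n
\]
iterations. The other atoms need not converge. If the program is linear and $p\ge1$, the bound can be lowered by $n$.
\end{thm}

The index is the right parameter for each semiring and each value separately.

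\begin{thm}\label{thm:lower}
Let $S$ be a naturally ordered commutative semiring, let $F\ne0$, and let $n\ge2$ and $0\le p\le\ind(F)$ be integers. Some linear program over $S$ with $n$ ground IDB atoms has an atom whose value is eventually $F$, but is not yet $F$ after $(p+1)(n-1)$ iterations.
\end{thm}

So for nonzero $F$ of finite index $p$, the worst-case time to settle at $F$ is $\Theta((p+1)n)$, and it is $(1+o(1))pn$ as $p$ and $n$ both grow. If the index is infinite, there is no bound even for $n=2$.

Theorem~\ref{thm:main} does not assert that an atom converges, since that can fail without stability. It does give a test for the convergence of a whole program.

\begin{cor}\label{cor:gap}
Suppose that every element of a naturally ordered commutative semiring has index at most $p$. Then every program either converges within the bound of Theorem~\ref{thm:main} or never converges. Over a $p$-stable commutative semiring, every program converges within that bound.
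\end{cor}

The first statement is Theorem~\ref{thm:main} applied to each atom. For the second, $p$-stability gives $u^{(k)}=u^{(p)}$ for $k\ge p$, so every index is at most $p$, and eventual convergence is known from~\cite{KNPSW}.

In the stable case our bound is smaller than $(2p+2)n$ for every $p$, and the gain from using the index can be far larger than a constant factor. For why-provenance with $\sigma$ tokens, the bound of~\cite{Frisk} is $(2\sigma+2)n$. An atom whose witnesses have size at most $w$ settles within $(2w+1)n$ steps by Theorem~\ref{thm:main}. Section~\ref{sec:lower} treats this example and several non-stable ones.

\smallskip\textbf{Related Works.}
For linear programs over $p$-stable semirings, the bound $O(pn^3)$ was proved in~\cite{IMNPlin} and improved to $(2p+1)n$ in~\cite{Frisk}. Outside stability, the classical ``fast or never'' statement is the Bellman--Ford test for negative cycles. K\"uhnrich et al.~\cite{KSSK} extend it to polynomial systems over a class of totally ordered idempotent semirings.

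The closest work is~\cite{Frisk}, and we use three of its ideas. One is to apply the geometric series to a \emph{sum} of loop weights, so that $p+1$ loops through a vertex are traded for at most $p$. Another is to arrange the cycles of a walk in a tree. The third is to treat walks first and parse trees second. Moving wedges within a parse tree is standard in proofs of Parikh's theorem and its relatives~\cite{Kozen,EKL,IMNP}. Our lower bound uses a long cycle, as does the lower bound for $\trop_p^+$ in~\cite{KNPSW}. The ingredients added here are the index, the notion of a negligible weight that replaces absorption, and the extremal arguments of Section~\ref{sec:walks}.

\smallskip\textbf{Paper Organization.}
Section~\ref{sec:background} fixes notation, and Section~\ref{sec:overview} states the two main tools. These are proved in Sections~\ref{sec:walks} and~\ref{sec:negligible}, and Theorem~\ref{thm:main} is deduced in Section~\ref{sec:main}. Section~\ref{sec:lower} contains the lower bound and the examples, and Section~\ref{sec:conclusion} lists open questions.

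\section{Background}\label{sec:background}

\subsection{Semirings}
A commutative semiring $(S,+,\cdot,0,1)$ consists of two commutative monoids such that multiplication distributes over addition and $0\cdot a=0$. Write $a\preceq b$ if $a+c=b$ for some $c$. The semiring is naturally ordered if $\preceq$ is antisymmetric.

This holds whenever $r\cdot1=(r+1)\cdot1$ for some $r\in\N$. Indeed, $a+b+b'=a$ gives $a=a+rb+rb'$, and hence $a+b=a$. In a $p$-stable semiring one can take $r=p+1$.

The sequence $c+a\,u^{(k)}$ is nondecreasing. So in a naturally ordered semiring, the premise of~\eqref{eq:index} implies that $c+a\,u^{(k)}=F$ for all $k\ge\ind(F)$.

\subsection{Grounding the ICO}
The ground IDB atoms of a program are the facts it can derive. We treat them as variables and discard those that are $0$ in every iteration. Substituting the database into the rules gives a finite set of \emph{productions} $X\to aX_1\cdots X_k$, with $a\in S$ and $k\ge0$; see~\cite{KNPSW,IMNP}. The program is \emph{linear} if $k\le1$ throughout.

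The immediate consequence operator (ICO) is the map $f:S^n\to S^n$ whose component $f_X$ is the sum of the right-hand sides of the productions for $X$. The value of $X$ after $q$ iterations is $f_X^{(q)}(\mathbf 0)$, where $f^{(q)}$ denotes $q$-fold composition.

\subsection{Parse Trees}
A \emph{parse tree} is a finite ordered tree whose nodes are labeled by productions. A node labeled $X\to aX_1\cdots X_k$ has variable $X$, and its children have variables $X_1,\dots,X_k$. The \emph{weight} $Z(T)$ is the product of the coefficients of all nodes, and the weight of a finite set of trees is the sum of their weights. The \emph{depth} is the largest number of nodes on a root-to-leaf path. By distributivity,
\[
f_X^{(q)}(\mathbf 0)=\sum_{T\in\cT_q}Z(T),
\]
where $\cT_q$ is the set of trees with root variable $X$ and depth at most $q$.

Two trees are \emph{equivalent} if they have the same root variable and use each production equally often. Equivalent trees have equal weights. For a set $O$ of variables, a tree is \emph{$O$-simple} if no variable of $O$ occurs twice on a root-to-leaf path.

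A \emph{context} $H$ is a parse tree in which one subtree is replaced by a hole, and $H[T]$ is the result of filling the hole with a tree that has the right root variable. A \emph{wedge} is a context with at least one node whose hole and root have the same variable. Its \emph{spine} is the path from the root to the hole. If $v$ occurs on the spine, then cutting the wedge there and exchanging the two parts gives a wedge with root variable $v$. We call this \emph{rotating} the wedge.

A \emph{step} is a context whose hole is a child of the root. The subtrees at the other children are its \emph{side trees}. A root-to-leaf path $\pi$ writes a tree $T$ as a sequence of steps followed by a leaf. Let $V(\pi)$ be the set of variables on $\pi$. The multigraph $\Gamma_\pi$ on $V(\pi)$ has one edge for each distinct step of $\pi$, directed from the variable of its root to that of its hole. Its source and target are the first and last variables of $\pi$. Each source-to-target walk $W$ defines a parse tree $T_W$, obtained by stacking the steps of $W$ on the leaf of $\pi$.

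\subsection{Walks}\label{sec:walkdefs}
Consider a finite directed multigraph with a source and a target, which may coincide. Fix a set $U$ of vertices that includes every vertex lying on a cycle. A \emph{walk}, without qualification, goes from the source to the target. Closed walks are nonempty and cycles are simple. Where order does not matter, we identify a walk with its multiset of edges, and $+$, $-$, $\le$ refer to multisets.

The multiset determines how often each vertex is visited. The \em{length} $|y|$ of a walk is its total number of visits to $U$, and the length of a closed walk is its number of edges. We use three standard facts about Euler tours.
\begin{itemize}
\item If a closed walk $z$ \emph{meets} a walk $x$, that is, shares a vertex with it, then $x+z$ is a walk of length $|x|+|z|$.
\item Erasing closed subwalks turns a walk between any two vertices into a simple path between them.
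\item If $x\le y$ are walks, then $y-x$ is a sum of cycles.
\end{itemize}

\section{Technical Overview}\label{sec:overview}

The proof of Theorem~\ref{thm:main} has a combinatorial part, an algebraic part, and a part that passes from paths to trees. For $p\ge1$ put
\[
\kappa=\min\bigl\{2p,\ p+2\sqrt{p+2}+3\bigr\}.
\]
A walk is \emph{crowded} if it visits some vertex at least $p+2$ times.

\begin{defn}\label{def:persistent}
A family $\cB$ of walks, viewed as multisets, is \emph{persistent} if the following holds. Suppose that $x+z_1+\dots+z_K\in\cB$, where $K>p$, $x$ is a walk, and the $z_i$ are closed walks meeting $x$. Suppose also that
\begin{enumerate}
\item[(a)] some vertex of $x$ is passed exactly once by each $z_i$, or
\item[(b)] $x$ is crowded.
\end{enumerate}
Then $x+\sum_ik_iz_i\in\cB$ for some $k_1,\dots,k_K\in\N$ with $\sum_ik_i\le p$.
\end{defn}

The new member can be longer than the old one, because it may repeat a long $z_i$. The first part of the proof shows that a short member exists nevertheless.

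\begin{thm}\label{thm:walks}
If $p\ge1$, every nonempty persistent family contains a walk of length at most $\kappa|U|$.
\end{thm}

For the second part, fix a naturally ordered commutative semiring, a variable $X$ whose value is eventually $F$, an integer $p\ge\ind(F)$, and an integer $q\ge0$. Write $F_q=f_X^{(q)}(\mathbf 0)$. The earlier proofs use identities of the form $u^{(p)}=u^{(p+1)}$ to show that $F_q$ absorbs each deep tree. We have no such identities, since~\eqref{eq:index} applies only to sums that reach $F$. We show instead that the weight of a deep tree can be deleted from such a sum. This resembles the notion of a non-generator in group theory.

\begin{defn}
An element $z$ is \emph{absorbed} if $F+z=F$. It is \emph{negligible} if it is absorbed and, for every absorbed $c$,
\[
F_q+c+z=F\quad\Longrightarrow\quad F_q+c=F .
\]
A tree with root variable $X$ is \emph{good} if its depth is at most $q$ or its weight is negligible.
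\end{defn}

\begin{lmm}\label{lem:path}
Let $p\ge1$, let $H[T]$ be a tree with root variable $X$, and let $\pi$ be a root-to-leaf path of $T$. Let $U\subseteq V(\pi)$ include every vertex on a cycle of $\Gamma_\pi$, and suppose that all side trees of $\pi$ are $U$-simple. If $H[T_W]$ is good for every walk $W$ with $|W|\le\kappa|U|$, then $Z(H[T_W])$ is negligible for every walk $W$ with $|W|>\kappa|U|$.
\end{lmm}

We prove this by checking that the counterexamples form a persistent family. Case~(a) works because loops at a single vertex can be arranged in any order, which supplies all terms of a geometric series as distinct trees. Loops at different vertices need not supply enough trees. The crowded walk in case~(b) makes every term absorbed, and then~\eqref{eq:index} with $u=1$ makes up the deficit.

In the third part, we replace a deep tree by an equivalent one in which the variables of a main path do not repeat inside its side trees. Applying Lemma~\ref{lem:path} recursively then charges $\kappa+1$ units of depth to each variable.

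\section{Short Walks in Persistent Families}\label{sec:walks}

This section proves Theorem~\ref{thm:walks}. Let $\cB$ be nonempty and persistent, and put $m=|U|$. We begin with a variant of the loop tree of~\cite{Frisk}.

\begin{lmm}\label{lem:tree}
Let $x\le y$ be walks, and fix a decomposition of $y-x$ into cycles. Let $v$ be a vertex of $y$. Let $K$ be the number of these cycles through $v$ if $x$ visits $v$, and one less otherwise. There is a tree with root $x$, whose other nodes are the cycles, such that:
\begin{enumerate}
\item Every cycle meets its parent.
\item There are $K$ cycles through $v$ with a common parent that visits $v$, and none of their proper descendants passes through $v$.
\item If $x$ visits $v$, then every cycle that meets $x$ is a child of $x$.
\end{enumerate}
\end{lmm}

\begin{proof}
Since $y$ is connected, the cycles can be ordered so that each meets $x$ or an earlier cycle. Give each the parent $x$ if possible, and otherwise an earlier cycle that it meets. If $x$ visits $v$, we are done. If not, make the first cycle through $v$ the new parent of all the other cycles through $v$.
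\end{proof}

By (1), the cycles in the subtree rooted at a cycle add up to a closed walk. Also, deleting any such subtrees from $y$ leaves a walk.

\begin{lmm}\label{lem:2p}
Some member of $\cB$ has length at most $2pm$.
\end{lmm}

\begin{proof}
Choose $y\in\cB$, together with a decomposition into a simple path and cycles, so as to minimize first the number of vertices visited and then the number of cycles. We show that $y$ visits each vertex at most $2p$ times.

Suppose that $v$ is visited at least $2p+1$ times. Apply Lemma~\ref{lem:tree} with the simple path as root, and detach the subtrees rooted at the cycles in (2). This gives
\[
y=x+z_1+\dots+z_K,\qquad K\ge2p\ge p+1,
\]
where $x$ is a walk through $v$ and each $z_i$ includes exactly one cycle through $v$. By (a), some $y'=x+\sum_ik_iz_i$ with $\sum_ik_i\le p$ belongs to $\cB$. By minimality, $y'$ visits every vertex of $y$.

If all $k_i\le1$, then $y'$ has fewer cycles than $y$, which is impossible. So the set $J=\{i:k_i>0\}$ has at most $p-1$ elements. The walk $x+\sum_{i\in J}z_i$ visits every vertex of $y$, and the $z_i$ with $i\notin J$ include at least $p+1$ cycles through $v$. Deleting $p+1$ of these cycles from $y$ leaves a walk, because every remaining cycle meets $x+\sum_{i\in J}z_i$. Apply (a) to these $p+1$ cycles. The resulting member of $\cB$ has no new vertex and has fewer cycles than $y$, a contradiction.
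\end{proof}

\begin{lmm}\label{lem:crowded}
If some member of $\cB$ contains a crowded walk $x_0$, then some member has length at most $|x_0|+(p+1)m$.
\end{lmm}

\begin{proof}
Choose $y\in\cB$ with $y\ge x_0$, and a decomposition of $y-x_0$, with as few cycles as possible. It suffices to show that each vertex lies on at most $p+1$ of these cycles.

Otherwise Lemma~\ref{lem:tree} gives a tree with $p+1$ disjoint subtrees, and hence with $p+1$ leaves. Deleting these leaves from $y$ gives a walk that meets each of them. This walk contains $x_0$, so it is crowded. By (b), some member of $\cB$ consists of $x_0$ and fewer cycles, a contradiction.
\end{proof}

\begin{lmm}\label{lem:sqrt}
Let $b=\sqrt{p+2}$. Some member of $\cB$ has length at most $(p+2b+3)m$.
\end{lmm}

\begin{proof}
For a walk $x$, let $r(x)$ be the number of distinct vertices of $U$ that it visits. Among all walks contained in a member of $\cB$, fix one, $x$, that maximizes
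\[
\Phi(x)=(b+1)\,r(x)-|x| .
\]
The maximum exists, since $\Phi$ takes finitely many nonnegative values and is nonnegative on simple paths. In particular $|x|\le(b+1)r(x)$.

Call a cycle \emph{near} if it meets $x$, and \emph{far} otherwise. Choose $y\in\cB$ with $y\ge x$, and a decomposition of $y-x$ into cycles, with as few near cycles as possible. We record three properties of this decomposition.

\smallskip\noindent\emph{Each vertex of $x$ lies on at most $p$ cycles.}
Otherwise apply Lemma~\ref{lem:tree} at that vertex. By (3), each of the $K>p$ resulting subtrees includes exactly one near cycle. Then (a) gives a member of $\cB$ that contains $x$ and has fewer near cycles.

\smallskip\noindent\emph{A near cycle $C$ with $j$ vertices on $x$ has $|C|\le(1+1/b)j$.}
Indeed, $x+C$ is a walk contained in $y$. So $\Phi(x+C)\le\Phi(x)$, which says that $(b+1)(|C|-j)\le|C|$.

\smallskip\noindent\emph{A far cycle $C$ has $|C|\le2m/b$.}
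A shortest undirected path in $y$ from the vertices of $x$ to those of $C$ uses no edge of $x$ or $C$. So one connected component of $y-x-C$ contains both a vertex of $x$ and a vertex of $C$. Split an Euler tour of this component at these two vertices, and reduce each half to a simple path. This gives a closed walk $z\le y-x-C$ with $|z|\le2m$ that meets both $x$ and $C$. Hence
\[
0\ge\Phi(x+z+C)-\Phi(x)\ge b|C|-2m .
\]

\smallskip\noindent\textbf{Case i: every vertex lies on at most $p+1$ far cycles.}
We add up the lengths of $x$, the near cycles and the far cycles:
\[
|y|\le(b+1)r(x)+(1+1/b)\,p\,r(x)+(p+1)(m-r(x))\le(p+2b+1)m .
\]

\smallskip\noindent\textbf{Case ii: some vertex lies on $p+2$ far cycles.}
Their sum $z$ is a closed walk with $|z|\le(p+2)\cdot2m/b=2bm$. The connected component of the source in $y-z$ is a walk, by Euler's theorem. It meets $z$ at some vertex $v$, since $y$ is connected. Reduce the parts of this walk before and after a visit to $v$ to simple paths, and then add $z$. The result is a crowded walk $x_0\le y$ with $|x_0|\le2m+2bm$. Lemma~\ref{lem:crowded} completes the proof.
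\end{proof}

Theorem~\ref{thm:walks} follows from Lemmas~\ref{lem:2p} and~\ref{lem:sqrt}.

\section{Negligible Weights}\label{sec:negligible}

This section proves Lemma~\ref{lem:path}. We keep $X$, $F$, $p$ and $q$ as in Section~\ref{sec:overview}. The next three lemmas also hold for $p=0$.

\begin{lmm}\label{lem:closure}
The absorbed elements are closed under finite sums and are downward closed under $\preceq$. The same is true of the negligible elements.
\end{lmm}

\begin{proof}
Sums of absorbed elements are clearly absorbed. If $z+z'$ is absorbed, then $F\preceq F+z\preceq F+z+z'=F$, so $z$ is absorbed by antisymmetry.

Now let $c$ be absorbed. If $z$ and $z'$ are negligible and $F_q+(c+z)+z'=F$, we may delete first $z'$ and then $z$. If $z+z'$ is negligible and $F_q+c+z=F$, then adding the absorbed element $z'$ gives $F_q+c+(z+z')=F$, so $F_q+c=F$.
\end{proof}

\begin{lmm}\label{lem:series}
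Suppose that $au^k$ is absorbed for all $k>p$. Suppose also that $a\,u^{(p)}$ is negligible, or is the weight of a set of good trees. Then $au^k$ is negligible for all $k>p$.
\end{lmm}

\begin{proof}
In either case $a\,u^{(p)}\preceq F_q+d$ for some negligible $d$. Write $F_q+d=e+a\,u^{(p)}$. Let $K>p$, and let $c$ be absorbed with $F_q+c+au^K=F$. For every $k\ge K$,
\[
(c+e)+a\,u^{(k)}=F_q+c+d+\sum_{j=p+1}^kau^j=F,
\]
because the terms other than $F_q+c+au^K$ are absorbed. By~\eqref{eq:index}, $(c+e)+a\,u^{(p)}=F$. This says that $F_q+c+d=F$, and since $d$ is negligible, $F_q+c=F$.
\end{proof}

\begin{lmm}\label{lem:family}
Let $\cG_0\subseteq\cG_1\subseteq\cdots$ be finite sets of trees with root variable $X$ such that $\cG_k$ has weight $a\,u^{(k)}$. Then $au^k$ is absorbed for all $k>p$. If all trees in $\cG_p$ are good, then $au^k$ is negligible for all $k>p$.
\end{lmm}

\begin{proof}
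Choose $Q$ such that $F_{Q'}=F$ for all $Q'\ge Q$. A finite set of trees with root variable $X$ that contains $\cT_Q$ lies in some $\cT_{Q'}$, so by antisymmetry its weight is $F$.

Let $c$ be the weight of $\cT_Q\setminus\bigcup_k\cG_k$. Then $c+a\,u^{(k)}=F$ for all large $k$, and therefore for all $k\ge p$. Comparing $k-1$ with $k$ gives $F+au^k=F$ for $k>p$. The last assertion follows from Lemma~\ref{lem:series}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Write $Z(W)$ for $Z(H[T_W])$. For a closed walk $z$, let $Z(z)$ be the product of the weights of its steps. By commutativity these values depend only on the multisets of edges, and $Z(x+z)=Z(x)Z(z)$.

Call $W$ \emph{short} if $|W|\le\kappa|U|$. Let $\cB$ be the family of walks that are not short and whose weight is not negligible. Every ordering of a walk outside $\cB$ gives a good tree. We show that $\cB$ is persistent, and Theorem~\ref{thm:walks} then forces it to be empty. A \emph{$v$-loop} is a closed walk that starts at $v$ and returns to $v$ only at its end.

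\smallskip\noindent\textbf{Claim 1.}
\emph{Let $W_1W_2$ be a walk split at a visit to $v$, and let $\Omega$ be a finite set of $v$-loops with pairwise distinct weights. As $w$ ranges over the words over $\Omega$, the walks $W_1wW_2$ give pairwise distinct trees.}

Suppose that two different words give the same tree. Cancel $H$, $W_1$, and the common initial loops of the two words. We obtain
\[
\omega_1\cdots\omega_k[t]=\omega'_1\cdots\omega'_{k'}[t],
\]
where $t$ is the tree formed by $W_2$ and the leaf. Neither word is now empty, as the two trees have the same size. So $\omega_1\ne\omega'_1$.

A $v$-loop is not a proper prefix of another. Cancelling common steps therefore leads to an equation $e[R]=e'[R']$ with different steps $e$ and $e'$. Their holes must be in different positions, so $R$ is a side tree of $e'$ and $R'$ is a side tree of $e$. The tree $R$ has a path with at least $k$ occurrences of $v$, one at the end of each loop. Since $v\in U$ and side trees are $U$-simple, $k=1$. Likewise $k'=1$. But $\omega_1[t]=\omega'_1[t]$ means that the two loops use the same multiset of productions, so their weights agree. This contradiction proves the claim.

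Consequently, the trees given by words of length at most $k$ form sets $\cG_k$ as in Lemma~\ref{lem:family}, with
\begin{equation}\label{eq:au}
a=Z(W_1W_2),\qquad u=\sum_{\omega\in\Omega}Z(\omega).
\end{equation}

\smallskip\noindent\textbf{Claim 2.}
\emph{The weight of a crowded walk $W$ is absorbed. If $W\notin\cB$, it is negligible.}

Write $W=W_1\omega_1\cdots\omega_{p+1}W_2$ with $v$-loops $\omega_i$. For each weight that occurs among these loops, put a shortest $\omega_i$ of that weight into $\Omega$. Then $Z(W)$ is a term of $au^{p+1}$, so it is absorbed by Lemmas~\ref{lem:family} and~\ref{lem:closure}.

For the second assertion we may assume that $W$ is short. Replacing each $\omega_i$ by its representative in $\Omega$ preserves the weight and keeps the walk short. If $|\Omega|=1$, then all words of length at most $p$ give short walks, and Lemma~\ref{lem:family} shows that $Z(W)$ is negligible.

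If $|\Omega|\ge2$, the word of $p+1$ representatives has at least $p+1$ distinct permutations. By Claim~1 they give distinct good trees, each of weight $Z(W)$. Thus $Z(W)\cdot1^{(p)}=(p+1)Z(W)$ is the weight of a set of good trees. Lemma~\ref{lem:series}, with $a=Z(W)$ and $u=1$, shows that $Z(W)$ is negligible.

\smallskip\noindent\textbf{Claim 3.}
\emph{The family $\cB$ is persistent.}

Let $y=x+z_1+\dots+z_K\in\cB$ be as in Definition~\ref{def:persistent}, and suppose that no $x+\sum_ik_iz_i$ with $\sum_ik_i\le p$ is in $\cB$.

In case (a), let $v$ be the common vertex. Order $x$ as $W_1W_2$, split at $v$, and order each $z_i$ as a $v$-loop. Let $\Omega$ contain one $z_i$ of each weight, and take $a$ and $u$ from~\eqref{eq:au}. All trees in $\cG_p$ are good, so $au^K$ is negligible by Lemma~\ref{lem:family}.

In case (b), take $a=Z(x)$ and $u=\sum_iZ(z_i)$. Every walk $x+\sum_ik_iz_i$ is crowded. By Claim~2 and Lemma~\ref{lem:closure}, every $au^k$ is absorbed and $a\,u^{(p)}$ is negligible. So $au^K$ is negligible by Lemma~\ref{lem:series}.

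In both cases $Z(y)$ is a term of $au^K$. It is therefore negligible, contrary to $y\in\cB$.
\end{proof}

\section{Bounding the Number of Iterations}\label{sec:main}

It remains to pass from a single path to a whole tree.

\begin{defn}
Let $O$ be a set of variables. A tree is \emph{$O$-normal} if it is $O$-simple and has a root-to-leaf path $\pi$, called its \emph{main path}, such that
\begin{enumerate}
\item no variable of $O$ lies on a cycle of $\Gamma_\pi$, and
\item every side tree of $\pi$ is $(O\cup V(\pi))$-normal.
\end{enumerate}
\end{defn}

\begin{lmm}\label{lem:normal}
Suppose that no tree equivalent to $T$ contains a wedge with a variable of $O$ on its spine. Then $T$ is equivalent to an $O$-normal tree whose main path has at least as many nodes as the depth of $T$.
\end{lmm}

\begin{proof}
We use induction on the size of $T$. Replace $T$ by an equivalent tree of maximum depth, and let $\pi$ be a longest path.

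Let $s$ be a side tree of $\pi$. Suppose that a tree $s'$ equivalent to $s$ has a wedge with some $v\in O\cup V(\pi)$ on its spine. Substituting $s'$ for $s$ gives a tree equivalent to $T$, so $v\notin O$ by hypothesis. Hence $v$ occurs on $\pi$. Cut the wedge out of $s'$, rotate it to have root variable $v$, and insert it into $\pi$. The resulting tree is equivalent to $T$ and deeper, which is impossible.

By induction, we can therefore replace each side tree by an equivalent $(O\cup V(\pi))$-normal tree. The new tree is equivalent to $T$, so none of its wedges has a variable of $O$ on its spine. In particular it is $O$-simple. If $v\in O$ occurs on $\pi$, then it occurs once, and no variable occurs both before and after it. So $v$ lies on no cycle of $\Gamma_\pi$.
\end{proof}

Let $p\ge1$. Define $\cS(T,O)$ to be the set of $O$-simple trees that have the root variable of $T$, use only variables occurring in $T$, and have at most $(\kappa+1)(n-|O|)$ nodes with variables outside $O$ on each root-to-leaf path.

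\begin{lmm}\label{lem:lift}
Let $T$ be $O$-normal with main path $\pi$, and put $U=V(\pi)\setminus O$. Let $H$ be a context such that $H[T]$ has root variable $X$ and $H[T']$ is good for every $T'\in\cS(T,O)$. Then $H[T]$ is good. If more than $\kappa|U|$ nodes of $\pi$ have variables in $U$, then $Z(H[T])$ is negligible.
\end{lmm}

\begin{proof}
We use induction on the size of $T$, for all $O$ and $H$ at once. Let $W$ be a walk in $\Gamma_\pi$ with $|W|\le\kappa|U|$. We show that $H[T_W]$ is good.

First, $T_W$ is $O$-simple. Its side trees are $O$-simple, and each $v\in O$ occurs at most once on $W$, because it is on no cycle. The remaining possibility is that $v$ occurs on $W$ and also in a side tree of a step $e$ that starts at or after this occurrence. If $e$ preceded $v$ on $\pi$, then $v$ would be on a cycle of $\Gamma_\pi$. So $e$ starts at or after $v$ on $\pi$ as well, which contradicts the $O$-simplicity of $T$.

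Let $s_1,\dots,s_r$ be the side trees along $W$, listed with repetition. Replace each $s_i$ by an arbitrary member of $\cS(s_i,O\cup U)$. The result is still $O$-simple, because each replacement is $O$-simple and brings no new variable to its position. Consider the nodes with variables outside $O$ on one of its root-to-leaf paths. At most $\kappa|U|$ of them lie on $W$. Within a side tree, at most $|U|$ have variables in $U$, and there are at most $(\kappa+1)(n-|O|-|U|)$ others. The total is at most $(\kappa+1)(n-|O|)$. So the result belongs to $\cS(T,O)$ and gives a good tree inside $H$.

We now restore the side trees one at a time. We claim that for each $0\le j\le r$ we get a good tree inside $H$ by keeping $s_1,\dots,s_j$ and replacing the others arbitrarily as above. The case $j=0$ was just proved. For $j\ge1$, fix the replacements for $i>j$, and regard everything outside position $j$ as a context. By the case $j-1$, every member of $\cS(s_j,O\cup U)$ gives a good tree in this context. The tree $s_j$ is $(O\cup U)$-normal and smaller than $T$, so the induction hypothesis shows that $s_j$ gives a good tree too. The case $j=r$ says that $H[T_W]$ is good.

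By normality, $U$ includes every vertex on a cycle of $\Gamma_\pi$, and the side trees of $\pi$ are $U$-simple. So Lemma~\ref{lem:path} applies, and $Z(H[T_W])$ is negligible whenever $|W|>\kappa|U|$. Both assertions follow by taking $W$ to be the walk traced by $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An atom that is always $0$ needs no argument, so let the atom be the variable $X$. It suffices to find an integer $q$, at most the stated bound, such that every tree $T$ with root variable $X$ and depth greater than $q$ has negligible weight. Indeed, for large $Q$ we then have $F=F_Q=F_q+z$ with $z$ negligible. Taking $c=0$ in the definition of negligibility gives $F_q=F$.

\smallskip\noindent\textbf{Case i: $p=0$.}
Take $q=n$ and use induction on the size of $T$. A tree of depth greater than $n$ has the form $T=H[w[t]]$ for a wedge $w$. The smaller tree $H[t]$ is good. The trees $H[w^k[t]]$ have different sizes, so Lemma~\ref{lem:family} applies with $a=Z(H[t])$ and $u=Z(w)$. It shows that $Z(T)=au$ is negligible.

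\smallskip\noindent\textbf{Case ii: $p\ge1$.}
Take $q=\lfloor(\kappa+1)n\rfloor$. By Lemma~\ref{lem:normal} with $O=\emptyset$, the tree $T$ is equivalent to an $\emptyset$-normal tree $T^*$ whose main path has more than $\kappa n$ nodes. Every tree in $\cS(T^*,\emptyset)$ has depth at most $q$ and is therefore good. Lemma~\ref{lem:lift}, with the context consisting of a hole alone, shows that $Z(T)=Z(T^*)$ is negligible.

\smallskip
For a linear program and $p\ge1$, take $q=\lfloor\kappa n\rfloor$. Each tree is a single path $\pi$ without side trees. With $U=V(\pi)$, the depth of $T_W$ is $|W|$, so Lemma~\ref{lem:path} gives the conclusion directly.
\end{proof}

\section{The Lower Bound and Examples}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $u^{(-1)}=0$. There are $c,a,u$ such that $c+a\,u^{(k)}=F$ for all large $k$, while $c+a\,u^{(p-1)}\ne F$. For $p\ge1$ this holds because $\ind(F)\ge p$. For $p=0$, take $c=u=0$ and $a=F$.

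Let $m=n-1$, and consider the linear program
\[
Y_1=a+uY_m,\qquad Y_i=Y_{i-1}\quad(2\le i\le m),\qquad X=c+Y_m .
\]
The value $Y_m(t)$ after $t$ iterations is $0$ for $t<m$, and it equals $a+uY_m(t-m)$ for $t\ge m$. Hence $Y_m(t)=a\,u^{(\lfloor t/m\rfloor-1)}$. So $X$ is eventually $F$, but after $(p+1)m$ iterations it equals $c+a\,u^{(p-1)}\ne F$.
\end{proof}

The index is often easy to bound.

\begin{ex}[Counting and provenance polynomials]
In $\N$, $\R_{\ge0}$ and $\N[x_1,\dots,x_\sigma]$, addition is cancellative and there are no zero divisors. If $c+a\,u^{(k)}$ is eventually constant, then $au^k=0$ for some $k\ge1$, so $au=0$. Every element therefore has index $0$, although none of these semirings is stable.
\end{ex}

\begin{ex}[Shortest paths with weights of both signs]
Consider bags of $p+1$ elements of $\R\cup\{\infty\}$. Addition takes the union, multiplication takes all pairwise sums, and both keep the $p+1$ smallest results. This semiring satisfies $(p+1)\cdot1=(p+2)\cdot1$, so it is naturally ordered.

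If $a\ne0$ and $u$ has a negative entry, then the least entry of $c+a\,u^{(k)}$ tends to $-\infty$. In particular the semiring is not stable. If $u$ has no negative entry, then it lies in $\trop_p^+$, which is $p$-stable~\cite{KNPSW}. So every index is at most $p$. By Corollary~\ref{cor:gap}, running $(2p+1)n+1$ iterations decides whether a program converges.
\end{ex}

\begin{ex}[Nearly shortest paths]
The semiring $\trop^+_{\le\eta}$ of~\cite{KNPSW} consists of finite sets of nonnegative reals under union and pairwise sum, where numbers exceeding the minimum by more than $\eta>0$ are discarded. It is idempotent, and it is not $p$-stable for any $p$.

We claim that $\ind(F)\le|F|-1$ for nonempty $F$. Assume the premise of~\eqref{eq:index}. A number in $F\setminus c$ is the sum of a member of $a$ and some $k$ positive members of $u$. Its $k+1$ partial sums are distinct and no larger than it, so all of them belong to $F$. Hence $k\le|F|-1$. An atom with final value $F$ thus settles within $(2|F|-1)n$ iterations, whatever $\eta$ and the input weights are.
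\end{ex}

\begin{ex}[Why-provenance]
Here an element is a family of \emph{witnesses}, which are subsets of a set of $\sigma$ tokens. Addition is union, and multiplication takes pairwise unions. The family of all singletons shows that this semiring is not $(\sigma-1)$-stable.

A witness of $au^k$ is the union of one witness of $a$ and $k$ witnesses of $u$. If it has size $w$, then at most $w$ of the latter are needed. So $\ind(F)$ is at most the largest size of a witness in $F$.
\end{ex}

\begin{ex}[The natural order is needed]
In the field $\mathbb Q$ every element has index $0$, by the argument of the first example. Given $N\ge1$, interpolation provides a polynomial $g$ with $g(i/N)=(i+1)/N$ for $0\le i<N$ and $g(1)=1$. The one-atom program $X=g(X)$ takes $N$ iterations to settle at $1$. So Theorem~\ref{thm:main} fails for arbitrary commutative semirings.
\end{ex}

\section{Conclusion}\label{sec:conclusion}

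Over a naturally ordered commutative semiring, the worst-case time for an atom to settle at a given nonzero value is determined, up to a constant factor, by the number of atoms and the index of that value. Stability guarantees that a final value exists, but a finite index is enough to bound the time needed to reach it.

Two questions remain open here. First, our upper and lower bounds differ by $O(\sqrt{p+1}\,n+p)$, and we do not know the true size of this term over all naturally ordered commutative semirings. Second, Theorem~\ref{thm:lower} shows that the summand $c$ in Definition~\ref{def:index} must be taken into account when a single atom is observed. For programs in which every atom converges, we do not know whether a polynomial bound follows from assuming~\eqref{eq:index} for all $F$ but only for $c=0$.

\end{document}
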